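# The price of myopia: the online knowledge gradient on curved sets of alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the online knowledge gradient (KG) policy of Ryzhov, Powell and Frazier loses by looking only one period ahead, when rewards are linear and the alternatives form a curved set. On the unit ball of $\mathbb R^d$, with noise level $\sigma$ and any nondegenerate Gaussian prior, its expected opportunity cost over $N$ periods is $(\frac12+\frac\pi4+o(1))(d-1)\sigma\sqrt N$. The optimal cost is $(1+o(1))(d-1)\sigma\sqrt N$, and the gap closes if the weight on the KG factor is phased in gradually. On every smooth, positively curved convex body around the origin, we prove a finite-time bound of order $d\sqrt N$ for the unmodified policy, with no logarithm of $N$.

## 1 Introduction

We study an online learning problem in which a decision-maker repeatedly chooses an alternative, collects a noisy reward, and revises a Gaussian belief about all the mean rewards. For this problem, Ryzhov et al. (2012) proposed the online knowledge gradient (KG) policy. It scores an alternative by adding to its estimated reward the value of one more observation, weighted by the number of periods that remain.

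Ryzhov et al. proved convergence results for independent beliefs. For correlated beliefs their evidence was numerical, and they observed in their Section 7.4 that using the correlations helps most when the alternatives discretize a continuous function. This suggests a question. *If the alternatives really form a continuum, how much is lost by looking only one step ahead?*

There is reason to expect a large loss. Among well-separated alternatives, one observation rarely changes the best decision, so it may be nearly worthless even when many observations would be valuable. This is the nonconcavity of Radner & Stiglitz (1984), studied for KG by Frazier & Powell (2010). Russo & Van Roy (2018) exhibit a problem on which KG fails to explore. Edwards et al. (2017) identify further weaknesses and report no advantage for KG on correlated problems. However, the nonconcavity can disappear when decisions are continuous (Chade & Schlee (2002)), and we will exploit this.

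Existing performance bounds concern other objectives or other policies. Wang & Powell (2018) and Li & Gao (2022) analyze offline KG. Lee & Powell (2022) obtain sublinear regret for a regularized KG with independent beliefs. Takeno (2026) bounds the simple regret of a different one-step rule, and leaves sublinear cumulative regret for one-step methods with Gaussian process beliefs as a direction for future work. We know of no bound of order $\sqrt N$ for the original online rule.

Our setting is the linear bandit. Rusmevichientong & Tsitsiklis (2010) showed that the optimal order on the sphere is $d\sqrt N$, and attained it on strongly convex sets by forced exploration. Zhang et al. (2025) obtained the minimax order on ellipsoids. Abeille et al. (2025) and Güçlü et al. (2026) give bounds of order $\sqrt N\log N$ for randomized or optimistic policies on curved sets. For Gaussian priors, Zhu et al. (2026) bound the regret of Thompson sampling up to logarithms. They also prove that, under a centred prior, every policy on the ball pays at least $\sqrt{2/\pi}\,(d-1)\sigma\sqrt N-O(1)$. Singhvi et al. (2026) compute exact Bayes regret in a high-dimensional limit, whereas we fix the dimension and let the horizon grow.

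Our contributions are as follows. 1) We prove that unmodified KG has opportunity cost of order $d\sqrt N$ on every smooth, positively curved body around the origin. 2) On the ball, we compute its exact asymptotic cost, which does not depend on the prior. 3) We raise the lower-bound constant $\sqrt{2/\pi}$ to its sharp value $1$. The price of myopia is therefore the factor $\frac12+\frac\pi4\approx1.285$, in every dimension. 4) We identify the source of the loss: KG buys the right amount of information, but buys it too quickly. Changing the weight on the KG factor during a vanishing fraction of the horizon removes the loss.

Section 2 describes the model, and Section 3 gives the decision rule and its basic properties. Section 4 derives the finite-time bound, and Section 5 the exact asymptotics. All proofs are in the Appendix.

## 2 Mathematical model

The alternatives form a compact convex set $\mathcal X\subset\mathbb R^d$, where $d\ge2$. Alternative $x$ has mean reward $\mu_x=x^T\theta$, where $\theta\sim\mathcal N(m_0,\Sigma_0)$ and $\Sigma_0$ is positive definite. Our beliefs are thus correlated, with $Cov(\mu_x,\mu_y)=x^T\Sigma_0y$.

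At times $n=0,\dots,N$ we choose $x_n$ and observe $\mu_{x_n}$ plus independent $\mathcal N(0,\sigma^2)$ noise. Rescaling $\theta$, we take $\sigma=1$ except when stating the theorems. We write $\mathbb E^n$ for expectation given the first $n$ measurements.

The time-$n$ posterior is $\mathcal N(m_n,\Sigma_n)$, with precision $J_n=\Sigma_n^{-1}$. Put $b_n(x)=\Sigma_nx/\sqrt{1+x^T\Sigma_nx}$. The updating equations are

$$m_{n+1}=m_n+b_n(x_n)Z,\qquad \Sigma_{n+1}=\Sigma_n-b_n(x_n)b_n(x_n)^T,\qquad J_{n+1}=J_n+x_nx_n^T,\tag{1}$$

where $Z$ is conditionally standard Gaussian.

Let $h(y)=\max_{x\in\mathcal X}x^Ty$. The expected opportunity cost, or Bayes regret, of a policy $\mathcal A$ is

$$C_N^{\mathcal A}=\mathbb E\sum_{n=0}^N\left(h(\theta)-x_n^T\theta\right)=\mathbb E\sum_{n=0}^N(c_n+r_n).\tag{2}$$

Here $c_n=h(m_n)-x_n^Tm_n$ is the cost of departing from the alternative that looks best, and $r_n=\mathbb E^nh(\theta)-h(m_n)$ is the cost of not knowing $\theta$. We also use

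$$s_n=|m_n|,\qquad u_n=m_n/s_n,\qquad P_n=I-u_nu_n^T,\qquad R_n^2=\mathbb E^n|\theta|^2=s_n^2+\operatorname{tr}\Sigma_n,\qquad q_n=x_n^T\Sigma_nx_n.$$

If $m_n=0$, then $u_n$ is any unit vector. We drop the index $n$ when discussing a single knowledge state. The unit ball is denoted by $B$ and the operator norm by $\|\cdot\|$.

For $0<\rho\le1$, we call $\mathcal X$ *$\rho$-round* if $\rho B\subset\mathcal X\subset B$ and both $h-\rho|\cdot|$ and $\rho^{-1}|\cdot|-h$ are convex. For a smooth body, the convexity conditions say that all radii of curvature lie in $[\rho,1/\rho]$. The ball is $1$-round. After rescaling, any $C^2$ convex body with positive curvature and with the origin in its interior is $\rho$-round for some $\rho$.

We assume throughout that $\mathcal X$ is $\rho$-round. The notation $\lesssim$ hides factors that depend only on $\rho$.

## 3 The online knowledge gradient on a round set

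Define $\psi(b)=\mathbb Eh(m+bZ)-h(m)$. This function is convex and even, and $\psi(0)=0$. The KG factor of $x$ is $\nu_x=\psi(b(x))$. The rule of Ryzhov et al. (2012), their equation (22), chooses

$$x_n\in\arg\max_{x\in\mathcal X}\ x^Tm_n+H\nu_x,\qquad H=N-n.\tag{3}$$

Ties may be broken in any measurable way.

Let $\bar\nu=\max_x\nu_x$. Compare the chosen $x$ with the alternative that looks best, and with the one that attains $\bar\nu$. For any multiplier $H>0$, this gives

$$c\le H\nu_x,\qquad \nu_x\ge\bar\nu-2s/H.\tag{4}$$

Among finitely many alternatives with a unique leader, $\psi(b)$ is exponentially small in $1/|b|^2$. On a round set, any sideways change in $m$ moves the best alternative, and $\psi$ is quadratic.

**Proposition 3.1.** *If $\xi\sim\mathcal N(0,\Gamma)$, then*

$$\frac{\rho\operatorname{tr}(P\Gamma)}{2\sqrt{s^2+3\operatorname{tr}\Gamma}}\ \le\ \mathbb Eh(m+\xi)-h(m)\ \le\ \frac{\sqrt{s^2+\operatorname{tr}\Gamma}-s}{\rho}.\tag{5}$$

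*Also, $\psi(b)\ge\rho|b|/4$ whenever $|b|\ge2s$. If $\mathcal X=B$ and $s>0$, then, with an absolute implied constant,*

$$\mathbb Eh(m+\xi)-h(m)=\frac{\operatorname{tr}(P\Gamma)}{2s}+O\!\left(\frac{(\operatorname{tr}\Gamma)^{3/2}}{s^2}\right).\tag{6}$$

Taking $\Gamma=bb^T$ and $\Gamma=\Sigma$ in (5) yields

$$\psi(b)\le\frac1\rho\min\left\{|b|,\frac{|b|^2}{2s}\right\},\qquad r\le\frac{\operatorname{tr}\Sigma}{\rho R}.\tag{7}$$

We also need the fact that KG does at least as well as ceasing to learn. This is Proposition 3.1 of Ryzhov et al. (2012), whose argument carries over to our model.

**Proposition 3.2.** *Under KG, for any stopping time $\tau\le N$,*

$$\mathbb E^\tau\sum_{n=\tau}^N(c_n+r_n)\le(N-\tau+1)r_\tau.$$

Because of this comparison, we only have to understand the first $O(\sqrt N)$ decisions.

## 4 A finite-time bound

We will show that, until it can afford to stop learning, KG measures in directions where the posterior variance is large. There cannot be many such measurements.

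For $j>0$, let $\Pi_n^j$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma_n$ with eigenvalue at least $1/j$. We call step $n$ *$(j,\delta)$-informative* if $q_n>\delta^2$ or $|\Pi_n^jx_n|>\delta$. Our first result is a variant of known elliptical potential bounds (Carpentier et al. (2020), Gales et al. (2022)).

**Proposition 4.1.** *Under any policy, at most $4d(j+1)/\delta^2$ steps have $|\Pi_n^jx_n|>\delta$. At most $K_\delta\,d\log(2+\|\Sigma_0\|)$ steps have $q_n>\delta^2$, where $K_\delta$ depends only on $\delta$.*

Next we describe the states in which KG can take an uninformative step. From now on, $\delta=\rho^2/32$. Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $\Sigma$, let $\lambda=\|\Sigma\|$, and put $\ell(t)=t/\sqrt{1+t}$.

**Proposition 4.2.** *Suppose that rule (3), with any multiplier $H\ge16/\rho$, takes a step that is not $(j,\delta)$-informative. Let $\beta=\min\{1/j,\,1/(sj^2)\}$. Then:*

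*(a) $\bar\nu\le4s/H+2\beta/\rho$ and $c\le\rho s/4+2H\beta/\rho$.*

*(b) If $\ell(\lambda)\ge2s/\rho$, then $\ell(\lambda)\lesssim1/j$.*

*(c) For every $i$, $\ell(\lambda_i)|Pv_i|\lesssim s/\sqrt H+1/j$.*

Part (c) controls every eigenvalue except possibly one whose eigenvector is almost parallel to $m$. Parts (a) and (b) dispose of that exception.

**Proposition 4.3.** *There are $K_1,K_2\ge1$, depending only on $\rho$, with the following property. If a KG step is not $(j,\delta)$-informative for some $j\ge K_1\sqrt H/\min\{R,R^2\}$, then*

$$(H+1)r\le K_2\,d\,(\sqrt H+R).$$

Combining this with Propositions 3.2 and 4.1 gives our first main result. Let $\omega=(\mathbb E|\theta|^{-3/2})^{2/3}$, which is finite because $d\ge2$.

**Theorem 4.1.** *On any $\rho$-round set, for every nondegenerate Gaussian prior and every $N\ge1$,*

$$C_N^{KG}\ \lesssim\ (1+\sigma\omega)\,d\sigma\sqrt N+d\sqrt{\mathbb E|\theta|^2}\,\log\left(2+\|\Sigma_0\|/\sigma^2\right).$$

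If $\Sigma_0\succeq(\sigma^2/d)I$, then $\sigma\omega$ is bounded by an absolute constant, by Anderson's inequality and the negative moments of the $\chi^2_d$ distribution. The leading term is then $d\sigma\sqrt N$, however diffuse the prior is. Theorem 5.2 below shows that no policy improves on this order on the ball.

## 5 Exact asymptotics on the ball

Let $\mathcal X=B$, fix the prior, and let $N\to\infty$. The results also hold on every ellipsoid centred at the origin, because a linear change of coordinates alters neither the rewards nor the KG decisions.

Write $k=d-1$, $e=\theta/|\theta|$ and $P_*=I-ee^T$. For any orthogonal projection $P$ of rank $k$, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(P\Sigma_n)\operatorname{tr}(PJ_n)\ge k^2.\tag{8}$$

We analyze a family of policies together. For $0<\eta\le1$, let $KG_\eta$ be rule (3) with multiplier

$$H=F(n/\sqrt N)^2\,(N-n),\qquad F(t)=\min\{1,\eta(1+t)\}.$$

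Thus $KG_1$ is the original policy, and every $KG_\eta$ uses the original rule from time $\sqrt N/\eta$ onward.

### 5.1 The learning phase

Early on, KG values information about the direction of $\theta$ and has little reason to learn its length. We first show that it learns both.

**Proposition 5.1.** *For any $\eta\in(0,1]$ and $\epsilon,\alpha\in(0,1)$, there is a $D$ such that the following holds under $KG_\eta$ for all large $N$. On the event that $\alpha\le R_n\le1/\alpha$ for all $n$, we have $\|\Sigma_{\lceil\epsilon\sqrt N\rceil}\|\le D/\sqrt N$.*

From that time on, (6) shows that the KG score is nearly quadratic in $x$. We measure the information collected by

$$w_n=\frac{k|\theta|}{\sqrt N\operatorname{tr}(P_*\Sigma_n)}.$$

Güçlü et al. (2026) use a similar reciprocal trace.

For intuition, suppose that the posterior were symmetric around $e$. Then KG would measure at the angle $\phi$ from $e$ that maximizes $\cos\phi+\sin^2\phi/(2w^2)$. This gives $\cos\phi=g(w)$, where $g(w)=\min\{1,w^2\}$. The actual posterior need not be symmetric, and the next inequality replaces that assumption.

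**Proposition 5.2.** *Let $e$ be a unit vector, let $w>0$, and let $A$ be positive semidefinite with $\|A\|\ge w^{-2}$. If $x$ maximizes $e^Tx+\frac12x^TAx$ over $B$, and $a=e^Tx$, then*

$$w^2x^TAx\ \ge\ 1-a^2+(a-g(w))^2.$$

In our application, the left side is the growth rate of $w_n$. By (8), $w_n$ cannot outgrow the accumulated values of $1-a^2$. The squared term must therefore vanish on average, which determines the trajectory.

To describe it, let $W$ solve

$$W'(t)=\frac{|\theta|}{k}\left(1-a(t)^2\right),\qquad a(t)=\left(\frac{W(t)}{F(t)}\right)^2,\qquad W(0)=0.\tag{9}$$

While $W\le F$, we have $(F-W)'\ge-\frac{4|\theta|}{k\eta}(F-W)$, so $W<F$ at all times. Hence $W$ is strictly increasing. It tends to $1$ because $F$ is eventually equal to $1$.

**Proposition 5.3.** *Fix $T>0$ and a Lipschitz function $\varphi$ on $[-1,1]$, and let $n_1=\lceil T\sqrt N\rceil$. Under $KG_\eta$, the following limits hold in probability:*

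$$\frac1{\sqrt N}\sum_{n<n_1}\varphi(e^Tx_n)\to\int_0^T\varphi(a(t))\,dt,\qquad \sqrt N\,r_{n_1}\to\frac{k}{2W(T)}.$$

### 5.2 Opportunity cost

By (9), the cost of the learning phase, divided by $\sqrt N$, tends to

$$|\theta|\int_0^T(1-a)\,dt=k\int_0^{W(T)}\frac{dW}{1+a}.\tag{10}$$

For the original policy $a=W^2$, so (10) tends to $k\pi/4$ as $T\to\infty$. Proposition 3.2 bounds the normalized cost of the remaining periods by about $k/2$.

To see that KG recovers nothing in those periods, we use a lower bound valid for all policies. It sharpens the argument of Rusmevichientong & Tsitsiklis (2010), who decompose the cost along directions orthogonal to the final estimate.

**Proposition 5.4.** *For any sequence of policies with $C_N=o(N)$, we have $\mathbb E|m_N-\theta|^2\to0$ and*

$$C_N\ \ge\ (1-o(1))\,k\sqrt N+\mathbb E\left[\frac{s_N}2\sum_{n<N}(1-u_N^Tx_n)^2\right].$$

The last term charges a policy for measuring at wide angles. For KG it accounts for the entire loss.

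**Theorem 5.1.** *On the ball, for every $d\ge2$ and every nondegenerate Gaussian prior,*

$$\lim_{N\to\infty}\frac{C_N^{KG}}{(d-1)\sigma\sqrt N}=\frac12+\frac\pi4.$$

Equation (10) also suggests a remedy. A unit of information costs $1/(1+a)$, which is least when $a$ is close to $1$. If the multiplier rises slowly, $W$ stays close to $F$, and almost all information is bought at this lowest price.

**Theorem 5.2.** *Under the same assumptions,*

$$\lim_{N\to\infty}\frac{\inf_{\mathcal A}C_N^{\mathcal A}}{(d-1)\sigma\sqrt N}\ =\ 1\ =\ \lim_{\eta\searrow0}\ \limsup_{N\to\infty}\frac{C_N^{KG_\eta}}{(d-1)\sigma\sqrt N}.$$

In particular, $KG_{\eta_N}$ is asymptotically optimal if $\eta_N\to0$ slowly enough.

**Remark 5.1.** The infinite-horizon discounted rule of Ryzhov et al. (2012) is (3) with the constant multiplier $H=\gamma/(1-\gamma)$. By (4), it satisfies $c_n+r_n+\gamma(H+1)\mathbb E^nr_{n+1}\le(H+1)r_n$. Iterating gives the analogue of Proposition 3.2. The proofs of Theorem 4.1 and of the upper bound in Theorem 5.1 then apply to the discounted cost, with $H$ in place of $N$. Our lower bounds use the final time $N$, and we do not claim them for the discounted problem.

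## 6 Conclusion

On a curved set of alternatives, one period of look-ahead achieves opportunity cost of order $d\sqrt N$, without tuning or forced exploration. On the ball, it costs about 28.5% more than the optimal policy over a long horizon, whatever the dimension and the prior. KG pays $\pi/4$ for information that could be had for $1/2$, and phasing in the multiplier removes the difference.

Our analysis assumes that (3) is solved exactly, and it gives no rate of convergence in Theorems 5.1 and 5.2. We have not determined the exact constant on other round sets, or the optimal constant under discounting.

## 7 Appendix: Proofs

### 7.1 Proof of Proposition 3.1

Apply Jensen's inequality to the two convex functions in the definition of roundness. It shows that $\mathbb Eh(m+\xi)-h(m)$ lies between $\rho$ and $1/\rho$ times $\mathbb E|m+\xi|-s$. It therefore suffices to treat the ball, where the upper bound in (5) is the Cauchy–Schwarz inequality.

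For the lower bound, put $y=m+\xi$. Since $|y|^2-(u^Ty)^2=|P\xi|^2$,

$$\mathbb E|y|-s=\mathbb E(|y|-u^Ty)\ge\mathbb E\frac{|P\xi|^2}{2|y|}.$$

Assume that $\operatorname{tr}(P\Gamma)>0$, and let $\tilde{\mathbb E}$ denote expectation under the density $|P\xi|^2/\operatorname{tr}(P\Gamma)$. Then $\tilde{\mathbb E}\xi=0$ by symmetry. Also $\tilde{\mathbb E}|\xi|^2\le3\operatorname{tr}\Gamma$, because $\mathbb E\xi_i^2\xi_l^2\le3\,\mathbb E\xi_i^2\,\mathbb E\xi_l^2$ in any orthonormal basis. Jensen's inequality gives $\tilde{\mathbb E}|y|^{-1}\ge(s^2+3\operatorname{tr}\Gamma)^{-1/2}$, which proves (5).

By symmetry, $\mathbb E|m+bZ|\ge\mathbb E|bZ|=\sqrt{2/\pi}\,|b|$. The second claim follows because $\sqrt{2/\pi}-\frac12>\frac14$.

Finally,

$$|m+\xi|=s+u^T\xi+\frac{|P\xi|^2}{2s}+O(|\xi|^3/s^2).$$

This is Taylor's theorem when $|\xi|\le s/2$, and follows from the triangle inequality otherwise. Taking expectations gives (6). □

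### 7.2 Proof of Proposition 3.2

By the tower property, $\mathbb E^nr_{n+1}=r_n-\nu_{x_n}$. The claim holds at time $N$ because $c_N=0$. If it holds at time $n+1$, the conditional cost from time $n$ onward is at most

$$c_n+r_n+(N-n)(r_n-\nu_{x_n})\le(N-n+1)r_n,$$

by (4). For a stopping time, apply this on each event $\{\tau=n\}$. □

### 7.3 Proof of Proposition 4.1

Let $G_n=(J_n+jI)^{-1}$. Its trace is nonnegative, nonincreasing and initially at most $d/j$. On the range of $\Pi_n^j$, the eigenvalues of $G_n$ are at least $1/(2j)$. Hence $|\Pi_n^jx_n|>\delta$ implies

$$\operatorname{tr}G_n-\operatorname{tr}G_{n+1}=\frac{|G_nx_n|^2}{1+x_n^TG_nx_n}\ge\frac{\delta^2/(4j^2)}{1+1/j}=\frac{\delta^2}{4j(j+1)}.$$

This proves the first claim.

Now suppose that $l$ steps have $q_n>\delta^2$, and form the precision matrix from the prior and these steps alone. Omitting measurements only increases variances, so each of the $l$ steps multiplies its determinant by at least $1+\delta^2$. The arithmetic–geometric mean inequality gives $(1+\delta^2)^l\le(1+\|\Sigma_0\|l/d)^d$. Thus

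$$(l/d)\log(1+\delta^2)\le\log(1+\|\Sigma_0\|)+\log(1+l/d),$$

which implies the second claim. □

### 7.4 Proof of Proposition 4.2

Write the chosen alternative as $x=x'+x''$, with $x'=\Pi^jx$. By convexity,

$$\nu_x\le\psi(\Sigma x)\le\tfrac12\psi(2\Sigma x')+\tfrac12\psi(2\Sigma x'').$$

The point $y=\rho x'/\delta$ lies in $\rho B\subset\mathcal X$, and $y^T\Sigma y\le q/\delta^2\le1$. Hence $2\Sigma x'=t\,b(y)$ for some $0\le t\le3\delta/\rho\le\rho/8$, and so $\psi(2\Sigma x')\le\rho\bar\nu/8$. Since $|\Sigma x''|\le1/j$, the bound (7) now gives

$$\nu_x\le\rho\bar\nu/16+\beta/\rho.$$

Combining this with the second inequality in (4) yields $\bar\nu\le4s/H+2\beta/\rho$. Substituting back and using $c\le H\nu_x$ completes (a).

Observe that $b(\rho v_i)$ is a multiple of $v_i$ with length between $\rho\ell(\lambda_i)$ and $\ell(\lambda_i)$. If $\ell(\lambda)\ge2s/\rho$, Proposition 3.1 gives $\bar\nu\ge\rho^2\ell(\lambda)/4$. We also have $4s/H\le\rho^2\ell(\lambda)/8$, so (a) gives $\ell(\lambda)\le16/(\rho^3j)$. This proves (b), and also (c) in this case.

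Otherwise $|b(\rho v_i)|<2s/\rho$ for all $i$. The lower bound in (5), together with (a), then gives

$$\ell(\lambda_i)^2|Pv_i|^2\lesssim s\bar\nu\lesssim s^2/H+1/j^2.\qquad\square$$

### 7.5 Proof of Proposition 4.3

If $H<16/\rho$, the claim follows from $r\le R$. Otherwise put $\Lambda=R/\sqrt H+R^2/H$. By (7), it suffices to show that $\operatorname{tr}\Sigma\lesssim d\Lambda$. None of the implied constants below depends on $K_1$.

We have $1/j\le R/\sqrt H$, and $\ell(t)\le z$ implies $t\le z+z^2$. Thus Proposition 4.2(c) gives $\lambda_i\lesssim\Lambda$ whenever $|Pv_i|\ge\rho/8$. Because $\sum_i(u^Tv_i)^2=1$, at most one eigenpair $(\lambda_*,v)$ has $|Pv|<\rho/8$. We are done unless such a pair exists and $\lambda_*>d\Lambda$. In that case, $\operatorname{tr}\Sigma\lesssim\lambda_*$.

Since $\lambda_*\ge1/j$ and the step is uninformative, $|v^Tx|\le\delta$. Therefore $|u^Tx|\le\delta+|Pv|\le\rho/4$. As $h(m)\ge\rho s$, we obtain $c\ge3\rho s/4$. Proposition 4.2(a) then gives $\rho s/2\le2H\beta/\rho$, whence

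$$s\le\frac{2\sqrt H}{\rho j}\le\frac{2}{\rho K_1}\min\{R,R^2\}.\tag{11}$$

For $K_1\ge4/\rho$, this implies $\operatorname{tr}\Sigma=R^2-s^2\ge3R^2/4$. Hence $\lambda\gtrsim R^2$ and $\ell(\lambda)\gtrsim\min\{R,R^2\}$. If $K_1$ is large enough, (11) now gives $\ell(\lambda)\ge2s/\rho$. By Proposition 4.2(b), $\ell(\lambda)\lesssim R/\sqrt H$, and so $\lambda\lesssim\Lambda$. □

### 7.6 Proof of Theorem 4.1

Let $\overline R=\max_nR_n$ and $\underline R=\min_nR_n$. The process $R_n^2$ is a martingale, and Jensen's inequality gives $R_n^{-p}\le\mathbb E^n|\theta|^{-p}$ for $0<p<2$. By the maximal inequality, under any policy,

$$\mathbb P(\overline R\ge t)\le R_0^2/t^2,\qquad \mathbb P(\underline R\le t)\le t^p\,\mathbb E|\theta|^{-p}.\tag{12}$$

Thus $\mathbb E\overline R\le2R_0$. Taking $p=3/2$ gives $\mathbb E(1/\underline R)\le3\omega$.

For a real Gaussian $X$ with mean $\mu$ and variance $v$, and for $z>0$,

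$$\mathbb Ee^{-zX^2}=(1+2zv)^{-1/2}e^{-z\mu^2/(1+2zv)}\le(1+2z\,\mathbb EX^2)^{-1/2}.$$

Multiplying over an eigenbasis of $\Sigma_0$ gives $\mathbb Ee^{-z|\theta|^2}\le(1+2zR_0^2)^{-1/2}$. With $z=1/(2t^2R_0^2)$, we get $\mathbb P(|\theta|\le tR_0)\le2t$, so $\mathbb E|\theta|^{-1/2}\lesssim R_0^{-1/2}$. Taking $p=1/2$ in (12), we conclude that $\mathbb E\log(\overline R/\underline R)\lesssim1$.

Let $\tau$ be the first $n$ with $(N-n+1)r_n\le K_2d(\sqrt N+R_n)$. Then $\tau\le N$, because $r_N\le R_N$. Since $c_n+r_n\le2R_n$, Proposition 3.2 gives

$$C_N^{KG}\le2\,\mathbb E\sum_{n<\tau}R_n+K_2d(\sqrt N+2R_0).$$

By Proposition 4.1, the steps with $q_n>\delta^2$ contribute $\lesssim d\overline R\log(2+\|\Sigma_0\|)$ to the sum.

Group the other steps according to the power of two $z$ for which $R_n\in[z,2z)$. By Proposition 4.3, every step in this group has $|\Pi_n^jx_n|>\delta$ for $j=K_1\sqrt N/\min\{z,z^2\}$. By Proposition 4.1, the group contributes $\lesssim d\,(z+\sqrt N(1+1/z))$. Summing over the powers of two in $(\underline R/2,\overline R]$ gives

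$$\sum_{n<\tau}R_n\lesssim d\overline R\log(2+\|\Sigma_0\|)+d\sqrt N\left(1+\log(\overline R/\underline R)+1/\underline R\right).$$

Taking expectations completes the proof. □

### 7.7 Proof of Proposition 5.1

Let $n_0=\lceil\epsilon\sqrt N\rceil$ and $j=\epsilon\delta^2\sqrt N/(16d)$. By Proposition 4.1, for large $N$, at least $\epsilon\sqrt N/2$ of the steps before $n_0$ are not $(j,\delta)$-informative. Consider any such step, noting that $\eta^2N/2\le H\le N$.

If $\ell(\lambda)\ge2s$, Proposition 4.2(b) would make both $\lambda$ and $s$ at most of order $N^{-1/2}$. This contradicts $\alpha^2\le s^2+d\lambda$. Hence $\ell(\lambda)<2s$, and the same inequality bounds $s$ away from zero. By parts (a) and (c), there is an $L\ge1+\|\Sigma_0\|$, depending only on $\eta,\epsilon,\alpha$ and the prior, such that

$$1/L\le s\le L,\qquad\bar\nu\le L/N,\qquad\lambda_i|Pv_i|\le L/\sqrt N\quad\text{for all }i.$$

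Put $t=1/(68L^5)$, take $D\ge12L/t$, and suppose that $\|\Sigma_{n_0}\|>D/\sqrt N$. Then $\lambda>D/\sqrt N$ at our step as well, so the top eigenvector $v$ has $\zeta=|Pv|\le t/12$. Every other eigenvector has $|Pv_i|\ge1/2$, and hence $\lambda_i\le2L/\sqrt N$.

Write the chosen alternative as $x=pv+z$, with $z\perp v$. We claim that $|p|\ge t/2$, and we may assume that $|p|\le t$. Put $b=b(x)$. The vector $4p\lambda v$ equals $b(v)$ times a factor of modulus at most one. By convexity and (7),

$$\psi(2b)\le\tfrac12\psi(4p\lambda v)+\tfrac12\psi(4\Sigma z)\le\tfrac12\bar\nu+4|\Sigma z|^2/s\le17L^3/N.$$

We compare $x$ with the two alternatives $y_\pm=(1-t^2)z\pm tv\in B$. They share the value $q'=y_\pm^T\Sigma y_\pm\le q+t^2\lambda$, and $(1-t^2)x$ lies on the segment between them. Thus $\kappa b$ lies on the segment between $b(y_-)$ and $b(y_+)$, where

$$\kappa=(1-t^2)\sqrt{\frac{1+q}{1+q'}}\ge1-Lt^2.$$

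Convexity also gives $(1+Lt^2)\psi(b)\le\psi((1-Lt^2)b)+Lt^2\psi(2b)$. Consequently some $y\in\{y_+,y_-\}$ satisfies

$$\nu_{-y}=\nu_y\ge\psi((1-Lt^2)b)\ge\nu_x-17L^4t^2/N.$$

On the other hand, $|u^Ty|\ge t-2\zeta$ and $u^Tx\le|p|+\zeta$. The score of $x$ is at least the scores of $y$ and $-y$. Dividing the scores by $s$, we obtain

$$|p|\ge t-3\zeta-17L^5t^2\ge t/2,$$

as claimed.

At least $\epsilon\sqrt N/2$ steps therefore have $|\Pi_n^{\sqrt N/D}x_n|>t/3$. Proposition 4.1 allows at most $36d(\sqrt N/D+1)/t^2$ such steps. Since $t$ does not depend on $D$, this is a contradiction when $D$ and $N$ are large. □

### 7.8 Proof of Proposition 5.2

We first recall the standard trust-region optimality conditions (Moré & Sorensen (1983)). The objective $f$ is convex and nonconstant, so $|x|=1$. There is then a multiplier $\kappa$ with $Mx=e$, where $M=\kappa I-A$. For every unit vector $y$,

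$$0\le f(x)-f(y)=\tfrac12(y-x)^TM(y-x).$$

The multiples of the vectors $y-x$ are dense in $\mathbb R^d$, so $0\preceq M\preceq\kappa I$.

It follows that $\kappa\ge\|A\|\ge w^{-2}$, and that $1=|Mx|^2\le\kappa\,x^TMx=\kappa a$. In particular $0<a\le1$. Moreover, $x^TAx=\kappa-a$.

If $a\ge w^2$, we use $\kappa\ge w^{-2}$ to get

$$w^2(\kappa-a)\ge1-a^2+a(a-w^2)\ge1-a^2+(a-g(w))^2.$$

If $a<w^2$, we use $\kappa\ge1/a$ to get

$$w^2(\kappa-a)\ge1-a^2+(w^2-a)\frac{1-a^2}{a}\ge1-a^2+(w^2-a)(1-a).$$

Both factors in the last product are at least $g(w)-a\ge0$. □

### 7.9 Proof of Proposition 5.3

Fix $\alpha\in(0,1)$ and $0<\epsilon<\min\{1,T\}$, and let $n_0=\lceil\epsilon\sqrt N\rceil$. We work on the event that $|\theta|$ and all the $R_n$ lie in $[\alpha,1/\alpha]$, and that $|m_n-\theta|\le N^{-1/5}$ for all $n\ge n_0$. On this event, Proposition 5.1 gives $\|\Sigma_n\|\le D/\sqrt N$ for $n\ge n_0$.

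Doob's inequality gives $\mathbb E^{n_0}\max_{n\ge n_0}|m_n-\theta|^2\le10\operatorname{tr}\Sigma_{n_0}$. Together with (12) and Proposition 5.1, this shows that the limiting probability of the complementary event tends to zero with $\alpha$, uniformly in $\epsilon$.

Below, $o(1)$ refers to $N\to\infty$ with the other parameters fixed. It is uniform over the event and over $n_0\le n\le n_1$. The constants in $O(\sqrt\epsilon)$ do not depend on $\epsilon$ or $D$. Put

$$A_n=\frac N{|\theta|^2}\Sigma_nP_*\Sigma_n,\qquad F_n=F(n/\sqrt N),\qquad a_n=e^Tx_n,\qquad U=\frac{k\sqrt N}{|\theta|}.$$

By (6), the score of $x$ divided by $|\theta|$ equals $e^Tx+\frac12F_n^2x^TA_nx+o(1)$, uniformly on $B$. The matrices $A_n$ are bounded. They satisfy $\|A_n\|\ge w_n^{-2}$, because $\|P_*\Sigma_n\|\ge\operatorname{tr}(P_*\Sigma_n)/k$. By (8),

$$\alpha/D\le w_n\le\operatorname{tr}(P_*J_n)/U,\tag{13}$$

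so $w_n$ stays in a compact subset of $(0,\infty)$.

On a compact set of parameters, any limit of $o(1)$-maximizers is an exact maximizer. Proposition 5.2, applied to $F_n^2A_n$ and $w_n/F_n$, therefore yields

$$w_n^2x_n^TA_nx_n\ge1-a_n^2+\left(a_n-g(w_n/F_n)\right)^2-o(1).\tag{14}$$

By (1), $1/w_n-1/w_{n+1}=x_n^TA_nx_n/(U(1+q_n))$. Hence the left side of (14) equals $U(w_{n+1}-w_n)+o(1)$.

Define

$$S_n=\frac1U\sum_{i=n_0}^{n-1}(1-a_i^2),\qquad S_n'=\frac1U\sum_{i=n_0}^{n-1}\left(a_i-g(w_i/F_i)\right)^2.$$

Summing (14) bounds $w_n$ from below. For an upper bound, use (13) together with $|P_*x_i|^2\le1-a_i^2$. The result is

$$S_n+S_n'-o(1)\le w_n\le S_n+\epsilon/\alpha+o(1).$$

Thus both $S'_n$ and $|w_n-S_n|$ are at most $\epsilon/\alpha+o(1)$. By the Cauchy–Schwarz inequality,

$$\frac1U\sum_{i=n_0}^{n_1-1}\left|a_i-g(w_i/F_i)\right|=O(\sqrt\epsilon)+o(1),\tag{15}$$

and so

$$w_n=\frac1U\sum_{i=n_0}^{n-1}\left(1-g(w_i/F_i)^2\right)+O(\sqrt\epsilon)+o(1).$$

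By (9), the sequence $W(n/\sqrt N)$ satisfies the same relation. The function $g(w/F(t))$ is bounded and Lipschitz in $(w,t)$, so the discrete Gronwall inequality gives

$$w_n=W(n/\sqrt N)+O(\sqrt\epsilon)+o(1).$$

With (15), this shows that $N^{-1/2}\sum_{n<n_1}\varphi(a_n)$ is within $O(\sqrt\epsilon)+o(1)$ of $\int_0^T\varphi(a(t))\,dt$. Also, (6) gives $\sqrt N\,r_{n_1}=k/(2w_{n_1})+o(1)$. Letting $N\to\infty$, then $\epsilon\to0$, and then $\alpha\to0$ proves both limits. □

### 7.10 Proof of Proposition 5.4

Let $\bar x=N^{-1}\sum_{n<N}x_n$. Then $\mathbb E(|\theta|-\bar x^T\theta)\le C_N/N\to0$. Since

$$|\theta-(\bar x^T\theta)\bar x|^2\le|\theta|^2-(\bar x^T\theta)^2,$$

dominated convergence shows that $(\bar x^T\theta)\bar x\to\theta$ in $L^2$. Moreover,

$$\mathbb E\left(\bar x^T(\theta-m_N)\right)^2=\mathbb E\,\bar x^T\Sigma_N\bar x\le\frac1N\mathbb E\operatorname{tr}\left(\Sigma_N(J_N-J_0)\right)\le\frac dN.$$

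Thus the estimator $(\bar x^Tm_N)\bar x$ converges to $\theta$ in $L^2$. The posterior mean does at least as well, so $\mathbb E\operatorname{tr}\Sigma_N=\mathbb E|m_N-\theta|^2\to0$.

Drop the last period in (2) and condition on the first $N$ measurements. This gives

$$C_N\ge\mathbb E\left[Nr_N+s_N\sum_{n<N}(1-u_N^Tx_n)\right].$$

Now use the identity $1-a=\frac12(1-a^2)+\frac12(1-a)^2$, together with

$$\sum_{n<N}\left(1-(u_N^Tx_n)^2\right)\ge\operatorname{tr}(P_NJ_N)-\operatorname{tr}J_0.$$

The term $\frac12\mathbb Es_N\operatorname{tr}J_0$ is bounded in $N$. By (5), the arithmetic–geometric mean inequality and (8),

$$Nr_N+\frac{s_N}2\operatorname{tr}(P_NJ_N)\ge k\sqrt N\left(\frac{s_N^2}{s_N^2+3\operatorname{tr}\Sigma_N}\right)^{1/4}.$$

The last factor is at most one and tends to one in probability, so its expectation tends to one. □

### 7.11 Proof of Theorem 5.1

We prove the upper bound for every $\eta$. Take $T\ge1/\eta$ and $n_1=\lceil T\sqrt N\rceil$. The cost incurred before $n_1$, divided by $\sqrt N$, is at most $2(T+1)|\theta|$. By Proposition 5.3 and dominated convergence, its expectation tends to the expectation of (10).

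Let $V$ be the conditional expected cost from time $n_1$ onward, divided by $\sqrt N$. The policy follows the original rule in those periods, so $V\le(N+1)r_{n_1}/\sqrt N$ by Proposition 3.2. Theorem 4.1, applied with the time-$n_1$ posterior as the prior, also gives

$$V\lesssim d\left(1+(\mathbb E^{n_1}|\theta|^{-3/2})^{2/3}+R_{n_1}\log(2+\|\Sigma_0\|)\right).$$

Hence $V$ is bounded in $L^{3/2}$, uniformly in $N$ and $T$. For $\zeta>0$, Hölder's inequality yields

$$\mathbb EV\le k/2+\zeta+\|V\|_{3/2}\,\mathbb P(V>k/2+\zeta)^{1/3}.$$

By Proposition 5.3 and the fact that $W(T)\to1$, the probability vanishes as $N\to\infty$ and then $T\to\infty$. Therefore

$$\limsup_{N\to\infty}\frac{C_N^{KG_\eta}}{k\sqrt N}\le\frac12+\mathbb E\int_0^1\frac{dW}{1+a},\tag{16}$$

where $a$ is viewed as a function of $W$ along (9). For $\eta=1$ we have $a=W^2$, and the right side is $\frac12+\frac\pi4$.

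For the lower bound, let $\eta=1$. Proposition 5.4 applies by Theorem 4.1. We keep only the terms with $n<n_1$ in its sum. Since $m_N\to\theta$, Proposition 5.3 gives, in probability,

$$\frac{s_N}{2\sqrt N}\sum_{n<n_1}(1-u_N^Tx_n)^2\to\frac{|\theta|}2\int_0^T(1-W^2)^2\,dt=\frac k2\int_0^{W(T)}\frac{1-W^2}{1+W^2}\,dW.$$

The right side increases to $k(\frac\pi4-\frac12)$ as $T\to\infty$. By Fatou's lemma,

$$\liminf_{N\to\infty}\frac{C_N^{KG}}{k\sqrt N}\ge1+\frac\pi4-\frac12=\frac12+\frac\pi4.\qquad\square$$

### 7.12 Proof of Theorem 5.2

For each $N$, take a policy whose cost is within $1$ of the infimum. These costs are $o(N)$ by Theorem 4.1. Proposition 5.4 then gives $\inf_{\mathcal A}C_N^{\mathcal A}\ge(1-o(1))k\sqrt N$.

It remains to show that the right side of (16) tends to $1$ as $\eta\to0$. Let $\Delta=F-W>0$. Since $F\le1$, we have $1-(W/F)^4\ge\Delta/F\ge\Delta$. Thus $\Delta'\le\eta-|\theta|\Delta/k$ almost everywhere, with $\Delta(0)=\eta$. It follows that $\Delta\le\eta\max\{1,k/|\theta|\}$ at all times.

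For each fixed $W\in(0,1)$ and $\theta\ne0$, we therefore have $a=(W/(W+\Delta))^2\to1$ as $\eta\to0$. By bounded convergence, the expectation in (16) tends to $\frac12$. □
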